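# Box-Inequalities Give Polylogarithmic Guarantees for Metric Quadratic Assignment Problems with Transitive Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box inequalities of Jünger and Kaibel improve the linear programming bounds for the quadratic assignment problem considerably in experiments. We prove worst-case guarantees for the resulting *box bound* on Koopmans/Beckmann instances with nonnegative symmetric flows, metric distances, and no linear costs. If the flow matrix has a transitive automorphism group, then for every metric the optimum is at most $O(\log^3 n)$ times the box bound. Given generators of such a group, an assignment of this expected cost can be found in randomized polynomial time. The doubly nonnegative relaxation has no finite guarantee on these instances. The factor $O(\log^3 n)$ also holds for arbitrary flows if the distances are those of a connected unweighted vertex-transitive graph. In both settings the ratio can be $\Omega(\sqrt{\log n})$. The main tool is a class of averaged box inequalities that detect divisibility obstructions and include Edmonds' odd set inequalities.

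*Mathematics Subject Classification:* 90C57, 90C27, 68W25

## 1. Introduction

Lower bounds for the *quadratic assignment problem* are mostly judged by experiment, since little can be proved about them in general. We consider the model of Koopmans and Beckmann [16] without linear costs. There are a set $V$ of $n$ objects with symmetric flows $f_{ik}\ge0$ and a set $U$ of $n$ locations with metric distances $d_{jl}$. The task is to determine

$$\mathrm{OPT}=\min\Big\{\sum_{i<k}f_{ik}\,d_{\pi(i)\pi(k)}\ \Big|\ \pi:V\to U\text{ bijective}\Big\}.$$

Unless $\mathcal P=\mathcal{NP}$, this cannot be approximated within any polynomial factor, even for points on a line (Queyranne [21]). Approximation algorithms have therefore been designed for particular matrices. Besides the traveling salesman problem, there are constant factors for flows that form equally long cycles or paths [11]. Hassin, Levin, and Sviridenko [13] treat spiders, trees of bounded degree, and some further flow graphs. For arbitrary flows, polylogarithmic factors are known if the locations form a path or a grid [6, 8, 22].

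The polyhedral approach starts from the linear relaxation of Adams and Johnson [1]. Jünger and Kaibel [14] strengthened it by the *box inequalities*. They proved that many of these define facets, and they solved several benchmark instances by cutting planes alone. Aurora and Tiwary [4] studied the complexity of these and related inequalities. Guarantees for the Adams/Johnson relaxation are known for the maximization problem [20]. For minimization, even semidefinite relaxations of the quadratic assignment problem have unbounded gaps on metric traveling salesman instances [12]. We are not aware of any previous guarantee for the box inequalities.

We prove that the box bound is within a factor $O(\log^3n)$ of the optimum whenever the flow matrix has a transitive automorphism group. This covers all weighted Cayley graphs, connected or not. Examples are tours, matchings, partitions into equal cliques or cycles, tori, and hypercubes. Given generators of the group, the proof yields a randomized polynomial time algorithm, which returns a bijection. To our knowledge, no polylogarithmic approximation was known for this class by any method. Symmetry has been used before to reduce the size of relaxations [15], whereas here it controls their quality.

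Section 2 contains the definitions. In Section 3 we derive the *forest inequalities* by averaging box inequalities. Section 4 proves the main theorem. Section 5 gives the easier counterpart for arbitrary flows and distances from a connected unweighted vertex-transitive graph. Section 6 shows that in both cases the factor cannot be smaller than $\Omega(\sqrt{\log n})$. Some open questions are collected in Section 7.

Throughout, $n\ge2$, a *metric* may vanish on distinct points, and the constants hidden in $O(\cdot)$ are absolute. We write $\langle f,\rho\rangle=\sum_{i<k}f_{ik}\rho(i,k)$. For a partition $\mathcal P$ of $V$, the total flow between different parts is $e(\mathcal P)$.

## 2. The Box Bound

**The Relaxation.** We use the symmetric model of [14]. It has variables $x_{ij}$ for $i\in V$, $j\in U$. For all two-element sets $\{i,k\}\subseteq V$ and $\{j,l\}\subseteq U$ it has a variable $z_{ik}^{jl}$, which stands for $x_{ij}x_{kl}+x_{il}x_{kj}$. All variables are nonnegative and satisfy

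$$\sum_jx_{ij}=1,\qquad\sum_ix_{ij}=1,\tag{1}$$

$$\sum_{l\ne j}z_{ik}^{jl}=x_{ij}+x_{kj},\qquad\sum_{k\ne i}z_{ik}^{jl}=x_{ij}+x_{il}.\tag{2}$$

Let $a\in\{0,\pm1\}^V$, $b\in\{0,\pm1\}^U$, and $\beta\in\mathbb Z$. On every assignment $L=\sum a_ib_jx_{ij}$ is an integer, so $(L-\beta)(L-\beta+1)\ge0$. Linearizing gives the *box inequality*

$$\sum_{i,j}a_i^2b_j^2x_{ij}+2\sum_{i<k}\sum_{j<l}a_ia_kb_jb_l\,z_{ik}^{jl}-(2\beta-1)\sum_{i,j}a_ib_jx_{ij}+\beta(\beta-1)\ge0.\tag{3}$$

It is a *1-box inequality* if $a$ and $b$ are 0/1-vectors. Let $\mathcal B_n$ be the set of nonnegative solutions of (1), (2), and (3). The *box bound* is

$$\mathrm{BB}=\min\Big\{\sum_{i<k}\sum_{j<l}f_{ik}d_{jl}z_{ik}^{jl}\ \Big|\ (x,z)\in\mathcal B_n\Big\}\le\mathrm{OPT}.$$

Our examples will be given in the stronger non-symmetric model [1]. A point of that model is a nonnegative symmetric matrix $Y$, indexed by $V\times U$, whose diagonal $x$ satisfies (1) and which has $\sum_lY_{ij,kl}=x_{ij}=\sum_kY_{ij,kl}$. Then $z_{ik}^{jl}=Y_{ij,kl}+Y_{il,kj}$ satisfies (2). Requiring in addition that $Y$ is positive semidefinite gives the *doubly nonnegative relaxation* (see [25]).

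**Cut Distances.** Fix $(x,z)\in\mathcal B_n$ and a set $Q$ of $q$ locations. Put $u_{ii}=\sum_{j\in Q}x_{ij}$, and put $u_{ik}=\sum_{\{j,l\}\subseteq Q}z_{ik}^{jl}$ for $i\neq k$. Equations (1) and (2) give

$$\sum_iu_{ii}=q,\qquad\sum_ku_{ik}=q\,u_{ii}.\tag{4}$$

Define $\delta_Q(i,k)=u_{ii}+u_{kk}-2u_{ik}$. For $i\ne k$ we obtain from (2) that

$$\delta_Q(i,k)=\sum_{j\in Q,\ l\notin Q}z_{ik}^{jl}\ge0 .$$

Let $b$ be the characteristic vector of $Q$. If $\beta=1$ and the nonzero entries of $a$ are $a_i=a_k=1$ and $a_m=-1$, then (3) reads $\delta_Q(i,k)\le\delta_Q(i,m)+\delta_Q(m,k)$. Thus $\delta_Q$ is a metric. If $a$ is the characteristic vector of $P\subseteq V$, then (3) reads

$$\sum_{i,k\in P}u_{ik}-(2\beta-1)\sum_{i\in P}u_{ii}+\beta(\beta-1)\ge0.\tag{5}$$

Our guarantees use only these two kinds of box inequalities.

**Two Results on Metrics.** The first one is known as region growing [10, 17].

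**Fact 1.** *Given weights $f\ge0$, a metric $\rho$ on $n$ points, and $\Lambda>0$, one can compute in polynomial time a partition $\mathcal P$ into sets of $\rho$-diameter at most $\Lambda$ with $e(\mathcal P)\le O(\log n)\langle f,\rho\rangle/\Lambda$.*

A *hierarchy* $\mathcal H$ on a finite set is a rooted tree whose leaves are the elements of the set. We identify a node with the set $Q$ of leaves below it and write $Q^+$ for its parent. The nodes have heights $H_Q\ge 0$, which vanish at the leaves and satisfy $H_Q\le H_{Q^+}/2$. The distance $d^{\mathcal H}_{jl}$ is the height of the lowest common ancestor of $j$ and $l$. Hence

$$d^{\mathcal H}_{jl}=\frac12\sum_{Q:\ |Q\cap\{j,l\}|=1}(H_{Q^+}-H_Q)\qquad(j\ne l).\tag{6}$$

**Fact 2** (Fakcharoenphol, Rao, and Talwar [9]). *For every metric $d$ on $n$ points one can sample in polynomial time a hierarchy $\mathcal H$ with $d^{\mathcal H}\ge d$ and $\mathbb E\,d^{\mathcal H}\le O(\log n)\,d$.*

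## 3. The Forest-Inequalities

Suppose that the flow graph consists of components of size $s$, and that $s$ does not divide $|Q|$. Then every assignment sends some flow out of $Q$. The following theorem shows that the box inequalities detect this. For a real number $\alpha$ with fractional part $\theta$, put $\nu(\alpha)=\theta(1-\theta)$.

**Theorem 1.** *Let $T$ be a spanning forest on $V$, and let $p\in[0,1]$ be such that $p|C|$ is an integer for every component $C$ of $T$. For an edge $g$ of $T$, let $n_g$ be the number of nodes of its component that lie on one side of $g$. Then every $(x,z)\in\mathcal B_n$ and every set $Q$ of $q$ locations satisfy*

$$\sum_{g\in T}\nu(pn_g)\,\delta_Q(g)\ \ge\ \nu(pq).\tag{7}$$

*Proof.* We average (5) over a random set $P$, which is produced by dependent rounding in the manner of [2, 23]. Root the components and start with $\xi=(p,\dots,p)\in\mathbb R^V$. As long as $\xi$ is not integral, choose a lowest node whose subtree contains two fractional coordinates $i$ and $k$. Such a node exists because the sum over each component is an integer. Replace $(\xi_i,\xi_k)$ by $(\xi_i+\gamma,\xi_k-\gamma)$. Here $\gamma$ is one of the two extreme values that keep both coordinates in $[0,1]$, chosen at random with mean zero. After at most $n$ steps, $\xi$ is the characteristic vector of a set $P$.

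By (4), the linear form $\sum u_{ii}\xi_i$ has expectation $pq$ throughout, and the quadratic form $\sum u_{ik}\xi_i\xi_k$ starts at $p^2q^2$. A step increases the expectation of the quadratic form by that of $\gamma^2\delta_Q(i,k)$. With $\beta=\lfloor pq\rfloor+1$, inequality (5) therefore yields

$$\mathbb E\sum_{\text{steps}}\gamma^2\delta_Q(i,k)\ \ge\ -(pq-\beta)(pq-\beta+1)=\nu(pq).$$

Bound $\delta_Q(i,k)$ by the length of the path from $i$ to $k$ in $T$. An edge $g$ lies on this path precisely if the step changes the sum $S_g$ of the coordinates below $g$, and the change is then $\pm\gamma$. So the total coefficient of $\delta_Q(g)$ is the variance of the final value of $S_g$.

When $S_g$ changes for the first time, only one coordinate below $g$ is fractional. Integral coordinates never change. Hence the final value is the initial one rounded up or down, and its variance is $\nu(pn_g)$. ∎

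Two classical families of inequalities follow from the box inequalities.

**Proposition 1.** *If $f$ is the adjacency matrix of a perfect matching, then $\mathrm{BB}=\mathrm{OPT}$. If $f$ is the adjacency matrix of an $n$-cycle, then $\mathrm{BB}$ is at least the subtour elimination bound.*

*Proof.* For $(x,z)\in\mathcal B_n$ put $\chi_{jl}=\sum_{i<k}f_{ik}z_{ik}^{jl}$. The objective value is $\sum_{j<l}d_{jl}\chi_{jl}$, and the $\chi$-weight of the cut defined by $Q$ is $\langle f,\delta_Q\rangle$. By (1) and (2), every location has $\chi$-degree one in the first case and two in the second.

For the matching, (7) with $p=1/2$ gives $\langle f,\delta_Q\rangle\ge1$ whenever $q$ is odd. So $\chi$ lies in the perfect matching polytope [7].

For the cycle on $\mathbb Z_n$, let $1\le q\le n/2$, and let $\delta_t$ be the mean of $\delta_Q(i,i+t)$ over $i$. We have $\delta_t\le\min\{|t|\delta_1,2q/n\}$, where $|t|$ is the cyclic distance from $0$. By (4),

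$$\sum_t\delta_t=\frac2n\,q(n-q)=\frac2n\sum_t\min\{|t|,q\}.$$

This forces $\langle f,\delta_Q\rangle=n\delta_1\ge2$. ∎

Semidefiniteness and triangle inequalities cannot replace the 1-box inequalities. The following example resembles those of [12].

**Proposition 2.** *Let $n=2q$ with $q\ge5$ odd, and let $f$ be a perfect matching. Let the locations form two groups of size $q$, with distance $0$ inside a group and $1$ between the groups. Then $\mathrm{OPT}=1$. The doubly nonnegative relaxation has value $0$, even together with all valid inequalities that involve at most three objects.*

*Proof.* The value of OPT is clear. Let $K_{ik}=1$ if $i$ and $k$ are equal or matched, and $K_{ik}=(q-2)/(n-2)\ge1/3$ otherwise. Then $K$ is positive semidefinite with row sums $q$. Let $J$ be the all-ones matrix, and let $S$ be the 0/1-matrix indicating that two locations are in the same group. Put

$$nY=I\otimes I+\frac{(K-I)\otimes(S-I)}{q-1}+\frac{(J-K)\otimes(J-S)}q .$$

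This is a point of the non-symmetric model, and its value is $0$. On the three common eigenspaces of $S$ and $J$, the matrix $nY$ acts as $J$, $2K-J$, and $(qI-K)/(q-1)$. All three are positive semidefinite.

Any three objects can be distributed randomly and symmetrically to the two groups so that $i$ and $k$ are together with probability $K_{ik}$. This is clear if two of them are matched. Otherwise, mix keeping all three together with a uniformly random split. Giving the objects distinct random locations in their groups reproduces $Y$ on these three objects. ∎

## 4. Transitive Flows

**Theorem 2.** *Let $f\ge0$ be invariant under a transitive group $\Gamma$ of permutations of $V$, and let $d$ be any metric. Then*

$$\mathrm{OPT}\le O(\log^3n)\cdot\mathrm{BB}.$$

*Given generators of $\Gamma$, a randomized polynomial time algorithm finds an assignment whose expected cost satisfies the same bound.*

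Let us first comment on the hypotheses. If no generators are given, they can be found in quasipolynomial time [5].

Transitivity cannot be weakened to regularity, by the usual reduction from 3-Partition (see [3, 21]). Represent each item by a cycle of the corresponding length. Represent each bin by a group of locations at distance $0$, with distance $1$ between groups. Then $\mathrm{OPT}=0$ precisely for the solvable instances. A finite approximation ratio for 2-regular flows would thus imply $\mathcal P=\mathcal{NP}$. A finite ratio for the box bound would imply $\mathcal{NP}=\text{co-}\mathcal{NP}$, since a basic dual solution certifies $\mathrm{BB}>0$.

The proof of Theorem 2 occupies the rest of this section. It is organized around the function

$$h(q)=\min\{\langle f,\delta_Q\rangle\mid(x,z)\in\mathcal B_n,\ |Q|=q\}.$$

We first find a chain $s_0\mid s_1\mid\dots\mid s_m$ of divisors of $n$ that are relevant for $f$. We then bound $h(q)$ from below in terms of the residues of $q$ modulo these numbers. Finally we construct an assignment that pays at most $O(\log^2n)\,h(q)$, times the height of the parent, for each node of size $q$ in a hierarchy.

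**Essential Block Systems.** "Invariant" always refers to $\Gamma$. A *block system* is an invariant partition of $V$. Its blocks have a common size and, for every invariant metric $\rho$, a common diameter $D_{\mathcal P}(\rho)$.

We call a block system $\mathcal P$ *essential* if $\langle f,\rho\rangle>e(\mathcal P)$ holds for all invariant metrics with $D_{\mathcal P}(\rho)\ge1$. These systems play a role similar to that of atoms in the connectivity theory of transitive graphs [24]. The partition into singletons is essential.

For an integer $v\ge1$, let $\varphi(v)$ be the minimum of $\langle f,\rho\rangle$ over the invariant metrics whose open unit balls have at most $v$ elements. The function $\varphi$ is nonincreasing.

**Lemma 1.** *The essential block systems, together with $\{V\}$, form a chain $\mathcal P_0,\dots,\mathcal P_m$ under refinement, with block sizes $1=s_0<\dots<s_m=n$. The chain can be computed in polynomial time from $f$ and generators of $\Gamma$. For all $t$ and all invariant metrics $\rho$,*

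$$\langle f,\rho\rangle\ge D_{\mathcal P_t}(\rho)\,e(\mathcal P_t)\qquad\text{and}\qquad e(\mathcal P_t)\le\varphi(s_t).\tag{8}$$

*Proof.* Suppose that an essential system $\mathcal P$ does not refine a block system $\mathcal P'$. The 0/1-metric of $\mathcal P'$ then has diameter one on the blocks of $\mathcal P$, so $e(\mathcal P')>e(\mathcal P)$. For two essential systems this cannot happen in both directions.

For $i\ne k$, let $\mu_{ik}$ be the minimum of $\langle f,\rho\rangle$ over the invariant metrics with $\rho(i,k)\ge1$. This is a linear program of polynomial size. A block system $\mathcal P$ always has $\mu_{ik}\le e(\mathcal P)$ for pairs in different blocks. It is essential precisely if $\mu_{ik}>e(\mathcal P)$ for all pairs inside blocks. So it suffices to test the component partitions of the graphs $\{ik\mid\mu_{ik}>\theta\}$, of which there are at most $n^2$.

The first inequality in (8) follows by scaling, and it is trivial for $\{V\}$. For the second one, let $\rho$ attain $\varphi(s_t)$. If $D_{\mathcal P_t}(\rho)\ge1$, the first inequality applies. Otherwise every open unit ball contains the block of its center, and hence equals it. Then $\rho\ge1$ between different blocks. ∎

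**The Lower Bound.** Consider a block system $\mathcal P$ of block size $s$, a positive integer $v<s$, and an invariant metric $\rho$. Let $\eta\ge0$ be the least number such that more than $v$ elements of the block of $i$ are within distance $\eta$ of $i$. By transitivity, $\eta$ does not depend on $i$.

For $\tau\ge\eta$, join two elements of the same block if their distance is at most $\tau$. The components of this graph form a block system $\mathcal P^\tau$ of some block size $s^\tau>v$. Put

$$L=\frac{5\eta s}v+\int_\eta^\infty\Big(\frac s{s^\tau}-1\Big)\,d\tau .$$

**Lemma 2.** *With this notation the following hold.*

*(i) Each block of $\mathcal P$ contains a set of centers that is spanned by a tree of length at most $L$, such that every element of the block is within distance $2\eta$ of a center. Moreover, $D_{\mathcal P}(\rho)\le L$.*

*(ii) We have*

$$\langle f,\rho\rangle\ \ge\ \eta\big(\varphi(v)-e(\mathcal P)\big)+\int_\eta^\infty\big(e(\mathcal P^\tau)-e(\mathcal P)\big)\,d\tau .$$

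*Proof.* (i) Take as centers a maximal subset of the block with mutual distances greater than $2\eta$. Their closed $\eta$-balls are disjoint, so there are at most $s/v$ of them.

Let $N(\tau)$ be the number of components obtained by joining centers at distance at most $\tau$. A minimum spanning tree on the centers has length $\int_0^\infty(N(\tau)-1)\,d\tau$. Moving each element to a nearest center increases distances by at most $4\eta$. Thus $N(\tau+4\eta)\le s/s^\tau$ for $\tau\ge\eta$. For $\tau<5\eta$ we use $N(\tau)\le s/v$. The tree therefore has length at most $L-5\eta$. The diameter of the block exceeds this length by at most $4\eta$.

(ii) We count only pairs inside blocks and write $\rho=\min\{\rho,\eta\}+\int_\eta^\infty\mathbf 1[\rho>\tau]\,d\tau$. If $\eta>0$, consider the function that equals $\min\{\rho/\eta,1\}$ inside blocks and $1$ between blocks. It is a metric that is admissible for $\varphi(v)$, which gives the first term. Every pair inside a block that is separated by $\mathcal P^\tau$ has $\rho>\tau$, which gives the second term. ∎

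**Lemma 3.** *Let $s_{t-1}\le v<s_t$. Every block system $\mathcal P$ whose block size $s$ satisfies $v<s<s_t$ has $s\,e(\mathcal P)\ge v\varphi(v)/6$.*

*Proof.* Among these systems choose one that minimizes $s\,e(\mathcal P)$, and among the minimizers one with the least $s$. Suppose that it violates the claim. Then

$$\varphi(v)-e(\mathcal P)>\frac{5s}v\,e(\mathcal P).$$

Let $\rho$ be an invariant metric with $D_{\mathcal P}(\rho)\ge1$. Whenever $s^\tau<s$, the choice of $\mathcal P$ gives

$$e(\mathcal P^\tau)-e(\mathcal P)>\Big(\frac s{s^\tau}-1\Big)e(\mathcal P).$$

By Lemma 2(i) we have $L\ge1$, so at least one of the two summands of $L$ is positive. Lemma 2(ii) now yields the strict inequality $\langle f,\rho\rangle>L\,e(\mathcal P)\ge e(\mathcal P)$. Thus $\mathcal P$ is essential, which contradicts $s_{t-1}<s<s_t$. ∎

The next lemma is the place where the forest inequalities enter.

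**Lemma 4.** *Let $r$ be the distance from $q$ to the nearest multiple of $s_t$. If $s_{t-1}\le v<s_t$ and $v\le2r$, then*

$$h(q)\ge\frac{v\varphi(v)}{64\,n}.$$

*Proof.* Let $\delta_Q$ attain $h(q)$, and let $\rho$ be its average over $\Gamma$. Then $\rho$ is an invariant metric with $\langle f,\rho\rangle=h(q)$. It satisfies all inequalities (7), since this family is closed under permuting the objects. We apply Lemma 2 with $\mathcal P=\mathcal P_t$ and $s=s_t$.

Put $c=\lfloor s/(2r)\rfloor$ and $p=c/s$. Then $1\le c\le s/v$ and $1/4\le pr\le1/2$. Hence $\nu(pq)=\nu(pr)\ge3/16$.

In each block take the tree on the centers, and attach every other element as a leaf to a nearest center. In (7), the added edges have coefficient $\nu(p)\le c/s$, and all other edges have coefficient at most $1/4$. A block thus contributes at most $2\eta c+L/4\le L$. There are $n/s$ blocks, so

$$L\ge\frac{3s}{16\,n}.$$

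Let $D=D_{\mathcal P}(\rho)$. We have $D\ge\eta$, and $\mathcal P^\tau=\mathcal P$ for $\tau\ge D$. Adding the first inequality of (8) to Lemma 2(ii) gives

$$2h(q)\ge\eta\,\varphi(v)+\int_\eta^De(\mathcal P^\tau)\,d\tau .$$

The integrand is at least $\frac{v\varphi(v)}{6s}\big(\frac s{s^\tau}-1\big)$. This follows from Lemma 3 if $s^\tau<s$, and it is trivial otherwise. Therefore

$$2h(q)\ge\frac{v\varphi(v)}{6s}\,L\ge\frac{v\varphi(v)}{32\,n}.\qquad∎$$

**Ordering the Objects.** For $1\le t\le m$, let $S_t$ consist of those numbers $s_{t-1},2s_{t-1},4s_{t-1},\dots$ that are smaller than $s_t$. Then $\sum_t|S_t|\le2\log_2n$. When $t$ is fixed, we call the parts of $\mathcal P_t$ *blocks* and those of $\mathcal P_{t-1}$ *subblocks*.

**Lemma 5.** *For every $v\in S_t$ one can compute in polynomial time a partition $\mathcal R_v$ of $V$ into unions of subblocks, each of size at most $2v$, with $e(\mathcal R_v)\le O(\log n)\,\varphi(v)$. For $v=s_{t-1}$ one may take $\mathcal R_v=\mathcal P_{t-1}$.*

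*Proof.* The last statement follows from (8). In general, minimize $\langle f,\rho'\rangle$ over all metrics $\rho'\le1$ that vanish inside subblocks and satisfy $\sum_k(1-\rho'(i,k))\le v$ for all $i$. We claim that this linear program has value at most $6\varphi(v)$.

If $e(\mathcal P_{t-1})\le2\varphi(v)$, take the 0/1-metric of $\mathcal P_{t-1}$. Otherwise let $\rho$ attain $\varphi(v)$. By (8), the subblocks have $\rho$-diameter $D\le\varphi(v)/e(\mathcal P_{t-1})<1/2$. Let $i^*$ be a fixed representative of the subblock of $i$, and put $\rho'(i,k)=\min\{1,2\rho(i^*,k^*)\}$. If $\rho'(i,k)<1$, then $\rho(i^*,k)<1$, and this holds for at most $v$ objects $k$. So $\rho'$ is feasible, and

$$\langle f,\rho'\rangle\le2\varphi(v)+4D\,e(\mathcal P_{t-1})\le6\varphi(v).$$

Now contract the subblocks and apply Fact 1 with $\Lambda=1/2$ to an optimal solution. By the constraints, a set of diameter at most $1/2$ has at most $2v$ elements. ∎

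We take $\mathcal R_{s_{t-1}}=\mathcal P_{t-1}$. Inside each block of $\mathcal P_t$, we order the subblocks lexicographically by their parts in the partitions $\mathcal R_v$, $v\in S_t$, starting with the largest $v$. Doing so for all $t$ identifies $V$ with $\{0,\dots,n-1\}$. The blocks of $\mathcal P_t$ become the intervals $[cs_t,(c+1)s_t)$.

A *rotation of level $t$* shifts one block of $\mathcal P_t$ cyclically by a multiple of $s_{t-1}$. The rotations of all levels generate a group $W$, which is an iterated wreath product of cyclic groups. Let $\bar f$ be the average of $f$ over $W$.

An *arc of level $t$* is a union of cyclically consecutive subblocks of one block. Its *length* is the number of its objects. The group $W$ permutes the arcs of given level and length transitively. If two such arcs are intervals, then the translation from one to the other is the restriction of an element of $W$. It therefore preserves $\bar f$.

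**Lemma 6.** *The $\bar f$-weight leaving an arc of level $t$ and length $\ell>0$ is at most*

$$A_t(\ell)=C\,|S_t|\log n\cdot\max\{v\varphi(v)/n\mid v\in S_t,\ v\le\ell\},$$

*where $C$ is an absolute constant.*

*Proof.* The weight in question is the expected $f$-weight leaving an arc of length $\ell$ whose first subblock is uniformly random. Such an arc separates a given pair with probability at most $2\ell/n$.

Consider a pair in different subblocks of one block. Let $v\in S_t$ be maximal such that $\mathcal R_v$ separates the pair. Then both subblocks lie in an interval of length at most $4v$. This follows from the lexicographic order if $2v\in S_t$, and from $s_t\le2v$ otherwise. An end of the arc falls between the two subblocks with probability at most $8v/n$. So the weight is at most

$$\frac2n\Big(\ell\,e(\mathcal P_t)+\sum_{v\in S_t}\min\{4v,\ell\}\,e(\mathcal R_v)\Big).$$

Let $v^*$ be the largest element of $S_t$ with $v^*\le\ell$. Then $\ell\le2v^*$. By Lemma 5, a term with $v\le v^*$ is $O(\log n)\,v\varphi(v)$. Each of the other terms is $O(\log n)\,v^*\varphi(v^*)$, by Lemma 5, (8), and the monotonicity of $\varphi$. ∎

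**Cutting and Regluing.** Let $G_q$ be the weighted graph induced by $\bar f$ on $[0,q)$. The *loss* of a bijection $\psi$ from a graph with weights $w$ to a graph with weights $w'$ is

$$\sum_{i<k}\max\{0,\ w_{ik}-w'_{\psi(i)\psi(k)}\}.$$

The loss of a composition is at most the sum of the losses. We write $\sqcup$ for the disjoint union.

**Lemma 7.** *Let $1\le q\le q'$ and $q+q'\le n$. One can compute in polynomial time a bijection $G_{q+q'}\to G_q\sqcup G_{q'}$ of loss at most $O(\log^2n)\,h(q)$.*

*Proof.* We first describe a single move. Let $\ell\le s_t$ be a positive multiple of $s_{t-1}$, and let $\ell\le a\le n$ and $0\le b\le n-\ell$. Let $a_0$ and $b_0$ arise from $a$ and $b$ by rounding down to multiples of $s_{t-1}$. Map $G_a\sqcup G_b$ to $G_{a-\ell}\sqcup G_{b+\ell}$ as follows:

- translate $[a_0-\ell,a_0)$ from the first graph to $[b_0,b_0+\ell)$ in the second one;
- shift the incomplete subblock $[a_0,a)$ down by $\ell$;
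- shift the incomplete subblock $[b_0,b)$ up by $\ell$;
- leave everything else in place.

Split the translated interval at the multiples of $s_t$ in its source and in its target. This gives at most three arcs of level $t$, each of which is mapped to an arc. The weights inside these arcs, inside the incomplete subblocks, and inside the unmoved parts are preserved. Every other edge leaves one of the three arcs or one of two subblocks. By Lemma 6, the move has loss at most $5A_t(\ell)$.

Now let $q_t$ be the multiple of $s_t$ nearest to $q$, where ties are rounded down, and put $r_t=|q-q_t|$. Then $q_0=q$ and $0\le q_t\le2q\le q+q'$. Since $q\le n/2$, we have $q_m=0$. For $t=m,\dots,1$ we pass from $G_{q_t}\sqcup G_{q+q'-q_t}$ to $G_{q_{t-1}}\sqcup G_{q+q'-q_{t-1}}$. If $q_t\ne q_{t-1}$, this takes one move with

$$\ell=|q_t-q_{t-1}|\le r_t+r_{t-1}\le2r_t\le s_t.$$

Lemma 4 applies to every $v\in S_t$ with $v\le\ell$. Hence $A_t(\ell)\le64\,C|S_t|\log n\cdot h(q)$. Summing over $t$ proves the lemma. ∎

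*Proof of Theorem 2.* Let $\mathcal H$ be a hierarchy on $U$, and let $K=O(\log^2n)$ be the factor in Lemma 7. For every node $Q$ we construct a bijection $\pi_Q:G_{|Q|}\to Q$, whose cost we measure with $\bar f$ and $d^{\mathcal H}$. For leaves there is nothing to do.

Let $Q$ have children $Q_1,\dots,Q_c$, in order of increasing size. Splitting them off one at a time by Lemma 7 gives a bijection

$$G_{|Q|}\to G_{|Q_1|}\sqcup\dots\sqcup G_{|Q_c|}$$

of loss at most $K\sum_ih(|Q_i|)$. Let $\pi_Q$ be its composition with the maps $\pi_{Q_i}$. All distances in $Q$ are at most $H_Q$. So the cost of $\pi_Q$ exceeds the total cost of the $\pi_{Q_i}$ by at most $H_Q$ times the loss.

Let $(x,z)$ attain the box bound. By induction and (6), the assignment $\pi_U$ has cost at most

$$K\sum_{Q\text{ not the root}}H_{Q^+}\,h(|Q|)\ \le\ 2K\sum_{Q\text{ not the root}}(H_{Q^+}-H_Q)\langle f,\delta_Q\rangle\ =\ 4K\sum_{i<k}\sum_{j<l}f_{ik}\,d^{\mathcal H}_{jl}\,z_{ik}^{jl}.\tag{9}$$

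For a uniformly random $w\in W$, the expected $f$-cost of $\pi_U\circ w$ equals the $\bar f$-cost of $\pi_U$. Choose $\mathcal H$ according to Fact 2. Then the expected cost of $\pi_U\circ w$ with respect to $f$ and $d$ is $O(\log^3n)\cdot\mathrm{BB}$.

The element $w$ is sampled by choosing an independent rotation for every block. The construction uses neither $(x,z)$ nor the values of $h$ and $\varphi$, and it runs in polynomial time. ∎

The proof also gives a statement about transitive graphs alone. Prescribed part sizes can be realized simultaneously at almost the cost of realizing each one separately.

**Corollary 1.** *Consider a vertex-transitive graph on $n$ nodes with nonnegative weights. Let $c(q)$ be the least weight leaving a set of $q$ nodes. For all positive integers with $q_1+\dots+q_k=n$, there is a partition $\mathcal P$ with these part sizes and $e(\mathcal P)\le O(\log^2n)\sum_ic(q_i)$.*

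*Proof.* Take a root of height $1$ whose children have height $0$ and sizes $q_i$. Use the leftmost bound in (9) and $h\le c$. ∎

## 5. Transitive Distances

The 3-Partition instances of Section 4 have transitive distance matrices. So for arbitrary flows some connectedness of the distances is needed. It suffices that they come from an unweighted graph. The proof follows the spreading metric method of [8].

**Theorem 3.** *Let $f\ge0$ be arbitrary. Let $d$ be the metric of a connected unweighted graph in which the sizes of balls of equal radius differ by a factor of at most $\kappa$. Then $\mathrm{OPT}\le O(\kappa\log^3n)\cdot\mathrm{BB}$. An assignment of expected cost $O(\kappa\log^2n)\cdot\mathrm{OPT}$ can be found in randomized polynomial time.*

Vertex-transitive graphs have $\kappa=1$. For paths and grids, the algorithms of [6, 8, 22] achieve better ratios.

*Proof.* Let $\omega(r)$ be the least size of a closed ball of radius $r$. Below, $r$ and $R$ range over $1,2,4,\dots$. Suppose that $r\le R$ and that $8R$ does not exceed the diameter. Then a shortest path of length $R$ starts at every location. Placing disjoint $r$-balls along it at spacing $3r$ shows that

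$$\omega(R)\ge\frac R{3r}\,\omega(r).\tag{10}$$

We first order the locations. Let $N_R$ be a maximal set with mutual distances greater than $2R$, so that $|N_R|\le n/\omega(R)$. Map each location to a nearest point of $N_1$, and each point of $N_R$ to a nearest point of $N_{2R}$. The fibers of the composed maps form nested partitions. The one belonging to $R$ has at most $n/\omega(R)$ parts, each of diameter less than $8R$. Arrange the locations on a cycle so that all these parts are intervals.

Next we order the objects. Let $(x,z)$ attain the box bound, and let $d'=\mathbb E\,d^{\mathcal H}$ be given by Fact 2. Put $\delta(i,k)=\sum_{j<l}d'_{jl}z_{ik}^{jl}$. By (6), $\delta$ is a nonnegative combination of the $\delta_Q$, and hence a metric. It satisfies $\langle f,\delta\rangle\le O(\log n)\,\mathrm{BB}$.

For $i\ne k$ the numbers $z_{ik}^{jl}$ sum to one, so $\delta(i,k)\ge1$. If $\delta(i,k)\le r/2$, then at least half of this sum lies on pairs with $d_{jl}\le r$. By (2), the total of $z_{ik}^{jl}$ over all $k$ and all such pairs is at most $\kappa\omega(r)-1$. Thus every closed $\delta$-ball of radius $r/2$ has at most $2\kappa\omega(r)$ elements.

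Apply Fact 2 to $\delta$, and let $\hat\delta$ be the resulting metric. List the objects so that the nodes of its hierarchy are intervals. Place this list on the cycle of locations with a uniformly random shift.

Fix $i\ne k$, and choose $r$ with $2\hat\delta(i,k)\le r<4\hat\delta(i,k)$. All objects between $i$ and $k$ are within $\delta$-distance $r/2$ of $i$. So the positions of $i$ and $k$ differ by at most $2\kappa\omega(r)$. For $R\ge r$, their locations have distance at least $8R$ only if $8R$ is at most the diameter and the partition belonging to $R$ separates them. By (10), this has probability at most $2\kappa\omega(r)/\omega(R)\le6\kappa r/R$.

Summing over $R$, the expected distance is $O(\kappa r\log n)$. The expected cost is therefore $O(\kappa\log^2n)\langle f,\delta\rangle$, which proves the first claim.

For the algorithm, define $\delta$ with $d$ in place of $d'$. Minimize $\langle f,\delta\rangle$ subject to (1), (2), nonnegativity, and the triangle inequalities for $\delta$. This is a relaxation of polynomial size, and the same rounding applies. ∎

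## 6. Instances with a Large Ratio

**Theorem 4.** *For infinitely many $n$ there are 6-regular vertex-transitive graphs $F$ and $X$ on $n$ nodes, with $X$ connected, that have the following property. If $f$ is the adjacency matrix of $F$ and $d$ is the metric of $X$, then $\mathrm{BB}=O(n)$ and $\mathrm{OPT}=\Omega(n\sqrt{\log n})$.*

*Proof.* We use the graphs of Lubotzky, Phillips, and Sarnak [19]. For each prime $\ell\equiv1\pmod{20}$ there is a connected 6-regular Cayley graph $X_\ell$ on $\ell(\ell^2-1)/2$ nodes. Its girth is at least $2\log_5\ell$, and its nontrivial eigenvalues have absolute value at most $2\sqrt5$.

Let $F_0$ be such a graph on a large number $N$ of nodes. Let $\ell$ be the least prime congruent to $1$ modulo $(20N)^{\lceil\log N\rceil}$. By Linnik's theorem [18], $\ell$ is bounded by a fixed power of the modulus. Put $X=X_\ell$, and let $n$ and $g$ be its order and its girth. Then $N$ divides $n$, $\log n=\Theta(\log^2N)$, and $g=\Omega(\log^2N)$. Let $F$ consist of $n/N$ disjoint copies of $F_0$.

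*The optimum.* Suppose that a copy of $F_0$ has cost $Z$ in some assignment. By Fact 1, cutting $O(Z\log N/g)$ edges partitions the copy into sets whose images have diameter at most $g/5$.

At most one part has more than $N/2$ nodes. Its image lies in a ball of radius $g/5$, which is an isometric subtree of $X$. Choose a node $w$ of this tree such that each branch at $w$ contains at most half of the image. Split the part according to these branches and $w$ itself. Let $\tau=\frac12\log_6N$. A newly cut edge either has length greater than $\tau$, or both its ends are mapped within distance $\tau$ of $w$. So there are at most $Z/\tau+O(\sqrt N)$ such edges.

Now all parts have at most $N/2$ nodes. The edge expansion of $F_0$ is at least $(6-2\sqrt5)/2>3/4$, so at least $3N/8$ edges have been cut. It follows that $Z=\Omega(N\log N)$. Hence $\mathrm{OPT}=\Omega(n\log N)=\Omega(n\sqrt{\log n})$.

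*A fractional solution.* Put $\lambda=1/1600$. For a constant $t$, let $R$ be the 0/1-matrix of the pairs at distance $t$ in $X$. For large $n$ it counts the non-backtracking walks of length $t$. So its row sums are $\Delta=6\cdot5^{t-1}$, and its nontrivial eigenvalues are $O(t\,5^{t/2})$ (see [19]). The matrix

$$B=\frac{R^2-\Delta I}{\Delta(\Delta-1)}$$

is symmetric and stochastic. It has zero diagonal and entries at most $1/(\Delta-1)$. Fix $t$ so large that $2/(\Delta-1)\le\lambda$ and that the nontrivial eigenvalues of $B$ lie in $[-\lambda,\lambda]$.

If $b\in\{0,\pm1\}^U$ has $q^-$ negative entries, then $\|Rb\|^2\ge\sum_j(Rb)_j=\Delta(\|b\|^2-2q^-)$, because $Rb$ is integral. Hence

$$b^TBb\ge-\lambda q^-.\tag{11}$$

With $A=f$, $A'=J-I-A$, and $B'=(J-I-6B)/(n-7)$, put

$$nY=I\otimes I+A\otimes B+A'\otimes B'.$$

This is a point of the non-symmetric model with $x_{ij}=1/n$. Adjacent objects are at distance at most $2t$, so its value is $O(n)$. It remains to verify (3).

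*The box inequalities.* Given $a$ and $b$, put

$$\mu=\frac1n\Big(\sum_ia_i\Big)\Big(\sum_jb_j\Big),\qquad\sigma=(a\otimes b)^TY(a\otimes b)-\mu^2 .$$

Then (3) holds for all $\beta$ precisely if $\sigma\ge\nu(\mu)$.

The matrix $nY$ has the eigenvalue $n$ on $\mathbf 1\otimes\mathbf 1$, and it vanishes on $\mathbf 1\otimes\mathbf 1^\perp$ and $\mathbf 1^\perp\otimes\mathbf 1$. On $\mathbf 1^\perp\otimes\mathbf 1^\perp$ it equals

$$I\otimes I+A\otimes B+\frac{(I+A)\otimes(I+6B)}{n-7},$$

whose eigenvalues are at least $1-7\lambda$ for large $n$. In particular, $\sigma$ depends only on the projections of $a$ and $b$ onto $\mathbf 1^\perp$.

So neither $\sigma$ nor $\nu(\mu)$ changes if we negate $a$ or add an integer to all its entries. We may thus assume that $0$ is a most frequent entry of $a$. Let $p\le2n/3$ be the number of nonzero entries and $p^-$ the number of negative ones. We may also assume that either $a\in\{0,1,2\}^V$, or $a\in\{0,\pm1\}^V$ with $p^-\le p/2$. Normalize $b$ in the same way, with counts $q$ and $q^-$. Inequality (11) remains valid.

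Put $M=\|a\|_1\|b\|_1/n$, so that $M\ge|\mu|$ and $M\ge pq/n$. By the Cauchy–Schwarz inequality, the projection of $a$ has squared norm at least $(1-p/n)\|a\|_1$, and similarly for $b$. Therefore

$$\sigma\ge(1-7\lambda)\Big(1-\frac pn\Big)\Big(1-\frac qn\Big)M.\tag{12}$$

If $p\le1$ or $q\le1$, then only the diagonal of $Y$ contributes. In that case $\mu$ and $\sigma$ are the mean and the variance of the integer $\sum_ia_ib_{\pi(i)}$ for a uniformly random $\pi$, so $\sigma\ge\nu(\mu)$. If $M\ge3$, then (12) gives $\sigma\ge1/4$. So let $p,q\ge2$ and $M<3$.

Suppose first that $M\ge1/100$. We have $\min\{p,q\}\le\sqrt{3n}$ and $\max\{p,q\}\le Mn/2$. For large $n$, (12) yields

$$\sigma\ge(1-8\lambda)\,M\max\{1-M/2,\ 1/3\}.$$

If $M\ge1/2$, this is at least $1/4$. If $M<1/2$, it is at least $M(1-M)\ge\nu(\mu)$, because $8\lambda\le M/2$.

Finally let $M<1/100$. Then we have to show that $(a\otimes b)^TY(a\otimes b)\ge|\mu|$. Put $E=p^-q+pq^-$. For the diagonal part,

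$$\|a\|^2\|b\|^2-n|\mu|\ \ge\ \|a\|_1\|b\|_1-(\|a\|_1-2p^-)(\|b\|_1-2q^-)\ \ge\ E.$$

Using (11), the eigenvalue bound for $B$, and $0\le B'_{jl}\le2/n$, we get

$$-12p^-\le a^TAa\le24p,\qquad-\lambda q^-\le b^TBb\le4(\lambda+M)q,$$

$$-2pp^-\le a^TA'a\le4p^2,\qquad-4qq^-/n\le b^TB'b\le8q^2/n .$$

Hence $(a^TAa)(b^TBb)+(a^TA'a)(b^TB'b)\ge-(48\lambda+64M)E\ge-E$. This completes the proof. ∎

The matrix $Y$ in this proof is positive semidefinite. So the theorem remains true if the box inequalities are added to the doubly nonnegative relaxation.

## 7. Conclusion

For transitive flows, metric distances, and no linear costs, the box inequalities turn a relaxation without any finite guarantee into one whose worst-case ratio lies between $\Omega(\sqrt{\log n})$ and $O(\log^3n)$. The 1-box inequalities, which were the most effective ones in the experiments of [14], have a definite role in the proof. They certify the cost of splitting a block of objects when a cluster of locations has the wrong size.

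We have not determined the exact order of the ratio. We also do not know whether some other method approximates transitive flows within a constant factor. Finally, the algorithm of Theorem 2 produces an assignment without computing the box bound. It would be of practical interest to see whether forest inequalities, built from spanning trees as in Lemma 4, make effective cutting planes.
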